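\documentclass[letterpaper,11pt]{article}
\title{The Gain from Arriving Late \\ in Adaptive Clinching Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,booktabs}
\usepackage[authoryear]{natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\begin{document}
\maketitle

\begin{abstract}
The adaptive clinching auction sells a divisible good to bidders with budgets, and it remains truthful in bids when bidders join while the price is rising. We ask whether a bidder should join as soon as she can. We assume that two of her rivals are present from the start, and that she can neither arrive early nor overstate her budget. If no rival arrives after her, delay never pays. A single later rival can make it pay, even with equal budgets. Our main result is that, for arbitrary budgets and arrival patterns, she can gain at most a quarter of her value for the whole good by delaying and understating her budget. The constant $1/4$ is best possible. We also show that, with equal budgets, her utility as a function of her arrival price can approximate any continuous shape, and that detecting a profitable delay is NP-hard.
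\end{abstract}

\section{Introduction}
The \textit{adaptive clinching auction} of \citet{DLN2012} adapts the ascending auction of \citet{A2004} to bidders with budgets. For a divisible good, its incentives are unusually robust. A bidder gains nothing by misreporting her valuation, by understating her budget \citep{BCMX2010}, or by dividing her budget among false identities \citep{ZLSZXH2026}.

These results assume that everybody is present when the price clock starts. In a social network, however, bidders hear of a sale while it is under way \citep{XSK2022}. This led \citet{S2025} to define the adaptive clinching auction with \textit{online arrival}, in which each new bidder enters at some price on the clock. That paper observes that truthful bidding remains optimal. It also shows that, with equal budgets, liquid welfare and revenue are at least what they would be without the newcomers.

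There the arrival prices are exogenous. Yet a bidder who has heard of an auction can always wait before entering it. Waiting looks pointless, because the price only rises and her absence lets her rivals buy cheaply. We ask whether it can nevertheless be profitable, and by how much.

\subsection{Our Contributions}
We consider one unit of a divisible good and a bidder $\theta$ with valuation $v_\theta$. At least two of her rivals are present from the start. She may enter late, understate her budget, and submit any bid. For arbitrary budgets and any number of rivals, Theorem~\ref{main} shows the following:
\begin{itemize}
\item[(i)] She gains at most $v_\theta/4$, however the rivals arrive and leave.
\item[(ii)] She gains nothing if no rival arrives after her true arrival.
\item[(iii)] The constant $1/4$ cannot be improved, even if she only delays.
\end{itemize}
The condition in (ii) cannot be relaxed to allow one later rival, even with equal budgets (Example~\ref{onelater}). The instance for (iii), which has unequal budgets, also shows that a profitable delay can reduce revenue and liquid welfare by an unbounded factor.

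Delay can pay because several bidders may clinch in response to the same shortfall in demand. Selling a little more of the good now can therefore prevent a larger sale later. This effect can be amplified repeatedly, so the executions with and without delay need not stay close. The proof of (i) instead charges every new record of $\theta$'s advantage to supply that has already been sold.

We then turn to the symmetric setting of \citet{S2025}, with all budgets equal to one. Theorem~\ref{anything} shows that $\theta$'s utility, as a function of her arrival price in a suitable interval, can approximate any continuous function with values in $[0,1]$. It also shows that it is NP-hard to decide whether some delay raises her utility from almost zero to almost one. The same construction shows that understating a budget can be profitable under online arrival (Remark~\ref{budget}). Table~\ref{comparison} compares our bound with earlier guarantees.

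\begin{table}[t]
\centering
\caption{Incentives in adaptive clinching auctions for a divisible good}
\label{comparison}
\begin{tabular}{llll}
\toprule
 & Bidders & Deviation & Largest Gain\\
\midrule
\citet{BCMX2010} & Offline & Bid, lower budget & $0$\\
\citet{ZLSZXH2026} & Offline & Bids, split or lower budget & $0$\\
\citet{S2025} & Online & Bid & $0$\\
This paper & Online & Bid, lower budget, delay & $v_\theta/4$ (tight)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}
The closest work is \citet{S2025}, whose mechanism we study. Our results do not contradict its incentive claim, which concerns bids. Nor do they concern the incentive to invite neighbors in the mechanism of \citet{XSK2022}.

The continuous form of the auction is due to \citet{BCMX2010}. They, and later \citet{GMP2020}, proved monotonicity results by coupling two executions, and we follow that approach. We also use the \textit{wishful allocation} of \citet{GMP2020}. When all bidders are present from the start, result (ii) recovers the budget monotonicity theorem of \citet{BCMX2010}. \citet{ZLSZXH2026} extended that theorem to false identities, allowing online supply but keeping the set of bidders fixed in advance.

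Allowing late but not early arrival reports is standard in online mechanism design \citep{HKP2004,P2007}. We know of no earlier analysis of such reports for adaptive clinching. \citet{PPSSZ2024} showed that the dynamics of autobidders across many items can simulate Boolean circuits. Section~5 is in a similar spirit, but its computation takes place within a single auction of one good. Our hardness proof uses the familiar device of iterating a folding map built from positive parts (see, e.g., \citealp{T2016}).

\paragraph{Organization of this paper.}
Sections~2 and~3 describe the model and the mechanism. Section~4 determines the largest gain from delay. Section~5 treats equal budgets, and Section~6 concludes. The appendix proves the elementary lemmas of Section~3.

\paragraph{Notation.}
We write $y^+:=\max(y,0)$, and $\partial_p$ for the right derivative with respect to the price.

\section{Our Model}
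A seller has one unit of a divisible good. The bidders are $\theta$ and a finite set $N$ of \textit{rivals}. Bidder $i$ has a valuation $v_i$ per unit, a budget $B_i>0$, and an \textit{arrival price} $\gamma_i\in[0,v_i)$. If she receives $x_i$ and pays $\pi_i\le B_i$, her utility is $v_ix_i-\pi_i$. The revenue is $\sum_i\pi_i$, and the \textit{liquid welfare} \citep{DL2014} is $\sum_i\min(v_ix_i,B_i)$.

At least two rivals are \textit{initial}, that is, present when the auction starts. This makes the auction well defined in the absence of $\theta$. An \textit{event} is the arrival of $\theta$ or of a non-initial rival, or the departure of a bidder when the price reaches her bid. Events with the same price are processed one at a time, in an order that is part of the instance. An instance is \textit{generic} if its events have distinct prices. Our upper bounds allow ties, and our lower bounds hold for generic instances.

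Bidder $\theta$ may report any bid, any budget $B'\in(0,B_\theta]$, and any arrival price $\gamma'\ge\gamma_\theta$. In the order of events, her reported arrival cannot precede her true one. The rivals' reports are arbitrary but fixed, so we identify them with their types.

\section{Adaptive Clinching Auctions with Online Arrival}
We first recall the mechanism, and then describe it through a single quantity, the excess budget.

\subsection{Overview of the Mechanism}
The price $p$ rises from zero. Let $A(p)$ be the set of \textit{active} bidders, who have arrived and have not left. Let $x_i(p)$, $\pi_i(p)$ and $b_i(p):=B_i-\pi_i(p)$ be the allocation, payment and remaining budget of $i$. Allocations and payments start at zero. The remaining supply and the \textit{clinching set} are
\[
S(p):=1-\sum_i x_i(p),\qquad
C(p):=\Bigl\{i\in A(p)\Bigm| pS(p)=\sum_{j\in A(p)\setminus\{i\}}b_j(p)\Bigr\}.
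\]
The mechanism \citep{BCMX2010,S2025} follows three rules:
\begin{enumerate}
\item Between events, each $i\in C(p)$ buys at the current price, with $\partial_px_i=S/p$ and $\partial_p\pi_i=S$. Nobody else buys.
\item An arriving bidder becomes active.
\item A departing bidder becomes inactive and keeps what she has bought. Then all remaining active bidders buy simultaneously at price $p$, where $i$ buys $\bigl(S-\sum_{j\in A\setminus\{i\}}b_j/p\bigr)^+$.
\end{enumerate}
We let the clock run on after the good is sold out, in which case all further purchases are zero.

The events divide an execution into finitely many \textit{stages}. Each stage is a closed interval of prices, possibly a single point. A \textit{moment} is a stage together with a price in it, so the states just before and just after an event belong to different moments. Moments are ordered chronologically, and we use the same letter for a moment and its price. All our quantities are continuous and piecewise smooth on each stage. Hence a quantity that is ever at least a given level is so at a first moment. Because there are two initial rivals, nothing is sold at prices near zero.

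\subsection{Properties of the Excess Budget}
Define the \textit{excess budget} by
\[
E(p):=\sum_{i\in A(p)}b_i(p)-pS(p).
\]
Part (ii) of the next lemma is an online version of the description of remaining budgets in \citet{BCMX2010} and \citet{GMP2020}.

\begin{lemma}\label{excess}
Every execution has the following properties:
\begin{itemize}
\item[(i)] Within a stage, $\partial_pE=-S\in[-1,0]$. The arrival of $i$ raises $E$ by $B_i$, and her departure lowers $E$ by $b_i$.
\item[(ii)] For $i\in A(p)$, the budget $b_i(p)$ is the minimum of $B_i$ and of all values that $E$ has taken while $i$ was active. Moreover, $0\le b_i(p)\le E(p)$, and $i\in C(p)$ if and only if $b_i(p)=E(p)$.
\item[(iii)] If $p$ is the first moment at which $x_i$ or $\pi_i$ is at least a given positive level, then $i\in C(p)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{utility}
Until bidder $i$ leaves, $px_i(p)-\pi_i(p)=\int_0^px_i(q)\,{\rm d}q$. For any $B'\le B_\theta$ and $\gamma'<v_\theta$, bidding $v_\theta$ is optimal for $\theta$ and gives her the utility $u(\gamma',B'):=\int_0^{v_\theta}x_\theta(q)\,{\rm d}q$.
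\end{lemma}

Arriving at a price of $v_\theta$ or more gives no positive utility. We therefore assume from now on that $\gamma'<v_\theta$ and that $\theta$ bids $v_\theta$. We abbreviate $u(\gamma',B_\theta)$ to $u(\gamma')$.

Our constructions place several events at one price. The following lemma removes such ties.

\begin{lemma}\label{ties}
Suppose that $\ell$ consecutive events occur at price $p$. Starting from the same state, let them occur instead, in the same order, at prices in $[p,p+\eta]$. Then the values of $E$ and of every $b_i$ just after the last of them change by at most $2^\ell\eta$.
\end{lemma}

\section{The Largest Gain from Delay}
We compare the \textit{truthful execution} with a \textit{deviating execution}, in which $\theta$ reports $(\gamma',B')$. Quantities in the deviating execution carry a tilde. Budgets are arbitrary.

\begin{theorem}\label{main}
Let $\gamma'\ge\gamma_\theta$ and $B'\le B_\theta$.
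\begin{itemize}
\item[(i)] At every moment $p$ before $\theta$ leaves, $\tilde x_\theta(p)\le x_\theta(p)+1/4$. Consequently,
\[
u(\gamma',B')\le u(\gamma_\theta)+(v_\theta-\gamma')/4 .
\]
\item[(ii)] If no rival arrives after the true arrival of $\theta$, then $\tilde x_\theta(p)\le x_\theta(p)$ at all these moments, and $u(\gamma',B')\le u(\gamma_\theta)$.
\item[(iii)] For every $\varepsilon>0$, there are a generic instance with five rivals and a price $\gamma'>\gamma_\theta$ such that $u(\gamma')\ge u(\gamma_\theta)+(1/4-\varepsilon)v_\theta$.
\end{itemize}
\end{theorem}

The first example proves (iii).

\begin{example}\label{tight}
Let $B_\theta=3$, $\gamma_\theta=1$ and $v_\theta=V>24$. The rivals are as follows:
\[
\begin{array}{c|ccccc}
i&1&2&3&4&5\\ \hline
B_i&12&6&6&6&V\\
\gamma_i&0&0&9&12&12\\
v_i&12&12&12&V+1&V+2
\end{array}
\]
If $\theta$ is on time, nothing is sold before the price reaches $12$, where $E=15$. If she waits until price $8$, rival~1 clinches alone on $[6,8]$ with $S(p)=6/p$, and so buys $1/4$. Nothing more is sold before the price reaches $12$, where $\tilde E=\tilde b_1+6$. The events at price $12$ occur in the following order, and leave the following excess budgets:
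\[
\begin{array}{c|ccccc}
&1\text{ leaves}&4\text{ arrives}&2\text{ leaves}&3\text{ leaves}&5\text{ arrives}\\ \hline
E&3&9&6&3&V+3\\
\tilde E&6&12&6&0&V
\end{array}
\]
In the truthful execution, $E$ never falls below $B_\theta=3$ before price $V$, so $\theta$ gets nothing. After the delay, she spends her whole budget at price $12$ and gets $1/4$. Her gain is $(V-12)/4$. The reason is that rival~1 now leaves with a quarter of the good, whereas rivals~2 and~3 would have left with a quarter each.

By Lemma~\ref{ties}, separating the five events slightly changes her purchases during them by arbitrarily little. Rival~5 still prevents any later purchase by $\theta$. Taking $V$ large proves (iii).

This delay also harms the seller. In the truthful execution, rival~5 clinches alone on $[24,V]$ with $S(p)=6/p$, so revenue and liquid welfare are at least $6\ln(V/24)$. After the delay, only $\theta$ and rivals~1 and~4 buy, so both are at most $21$.
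\end{example}

The second example shows that (ii) fails with one later rival, even for equal budgets.

\begin{example}\label{onelater}
All budgets are $3$. Let $\gamma_\theta=1$ and $v_\theta=V>11$. Rivals $1,\ldots,4$ are initial and have valuation $11$. Rival~5 has valuation $V+1$ and arrives at price $11$, after rival~1 leaves and before rivals~2, 3 and~4 do.

If $\theta$ is on time, nothing is sold before price $11$. The five events at that price take $E$ from $4$ to $1,4,3,2,1$. Thus $\theta$ buys $2/11$, and a supply of $1/11$ remains. She and rival~5 then clinch at equal rates, so $x_\theta(p)\le5/22$ throughout.

If she waits until price $10$, the four initial rivals clinch on $[9,10]$, each with remaining budget $3(9/p)^3$. At her arrival these budgets are $2.187$ and the supply is $0.6561$. The five events take $\tilde E$ from $4.5309$ to $2.3439$, $5.3439$, $3.1569$, $0.9699$, $0$. Hence she buys $6/22$ at price $11$, and gains at least $(V-11)/22$. By Lemma~\ref{ties}, the gain stays positive when the events are slightly separated.
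\end{example}

It remains to prove (i) and (ii). Section~4.1 identifies what must happen before a deviation can give $\theta$ an advantage. Section~4.2 bounds that advantage, and Section~4.3 treats the last bidder to arrive.

\subsection{Comparing the Two Executions}
We divide both executions into stages by the events of either one, and consider only moments before $\theta$ leaves. Let $\gamma$ be the moment just after her true arrival. Allocations and payments in the two executions agree up to $\gamma$.

Put $a_i(p):=x_i(p)-\pi_i(p)/p$ until $i$ leaves, and $a_i(p):=x_i(p)$ afterwards. For an active bidder, $a_i+B_i/p$ is the wishful allocation of \citet{GMP2020}. By Lemma~\ref{utility}, $a_i$ is continuous until $i$ leaves, even across events, and $\partial_pa_i=\pi_i/p^2$. When she leaves, it jumps by $\pi_i/p$. Thus $a_i$ is nondecreasing and $0\le a_i\le x_i$. Define
\begin{gather*}
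U:=\sum_{j\in N}a_j,\qquad \tilde U:=\sum_{j\in N}\tilde a_j,\qquad \rho:=U-\tilde U,\qquad d(p):=b_\theta(p)/p,\\
g:=\tilde x_\theta-x_\theta,\qquad w(p):=\tilde a_\theta(p)-a_\theta(p)=\frac1p\int_0^pg(q)\,{\rm d}q.
\end{gather*}
Here $g$ is the advantage that we want to bound, $w$ is its running average, and $d$ is the demand of $\theta$ in the truthful execution.

For an active rival $j$, put $\Delta_j:=(\pi_j-\tilde\pi_j)/p=(\tilde b_j-b_j)/p$. For any other rival, put $\Delta_j:=0$. Our potential function is
\begin{equation}\label{potential}
P:=\rho+\sum_{j\in N}\Delta_j^+=\sum_{j\in N}P_j,\qquad\text{where } P_j:=\max(a_j-\tilde a_j,\ x_j-\tilde x_j).
\end{equation}
The two expressions agree because $x_j-\tilde x_j=a_j-\tilde a_j+\Delta_j$. All of $g,w,\rho,P$ vanish up to $\gamma$ and at prices near zero.

The definition of $E$ gives
\begin{equation}\label{Eformula}
E=p\,(U+a_\theta-1)+\sum_{i\in A}B_i .
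\end{equation}
Let $B'(p)$ equal $B'$ once $\theta$ has arrived in the deviating execution, and $0$ before. For $p\ge\gamma$, subtracting \eqref{Eformula} from its counterpart in that execution yields
\begin{equation}\label{Ediff}
\bigl(\tilde E-B'(p)\bigr)-(E-B_\theta)=p\,(w-\rho),\qquad\text{and hence}\qquad \tilde E-E\le p\,(w-\rho).
\end{equation}
A rival $j\in C(p)$ has $b_j=E$ and $\tilde b_j\le\tilde E$. Therefore
\begin{equation}\label{clincher}
\Delta_j(p)\le w(p)-\rho(p)\qquad(p\ge\gamma,\ j\in C(p)\cap N).
\end{equation}

\begin{lemma}\label{firstg}
If $t$ is the first moment with $g(t)\ge H$, where $H>0$, then $\rho(t)\ge H$.
\end{lemma}
\begin{proof}
Since $x_\theta$ is nondecreasing, $t$ is the first moment at which $\tilde x_\theta$ reaches the level $\tilde x_\theta(t)$. By Lemma~\ref{excess}, at $t$ we have $\tilde E-\tilde b_\theta=0\le E-b_\theta$. By \eqref{Eformula},
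\[
E-b_\theta=t\,(U+x_\theta-1)+\sum_{j\in A\cap N}B_j,
\]
and likewise in the deviating execution. Subtracting gives $g(t)\le\rho(t)$.
\end{proof}

\begin{lemma}\label{firstP}
Let $s$ be the first moment with $P(s)\ge H$, where $H>0$. Then $\rho(s)\le w(s)$, and there is a set $J$ of rivals with the following properties:
\begin{itemize}
\item[(a)] $H\le w(s)+\sum_{k\in J}\Delta_k(s)$.
\item[(b)] For each $k\in J$, there is a moment $q\le s$ such that $\Delta_k(q)\le w(q)-\rho(q)$, and $\Delta_k(r)\ge\Delta_k(s)>0$ whenever $q\le r\le s$.
\item[(c)] $H+\tilde U(s)+(|J|+1)\,d(s)\le1$.
\end{itemize}
\end{lemma}
\begin{proof}
Clearly $s>\gamma$. We claim that some rival $j\in C(s)$ has $\Delta_j(s)\ge0$.

Suppose first that $s$ immediately follows an event. Then some $P_j$ increased at that event. This $j$ is not an arriving rival, for whom $P_j=0$. Nor is it a departing rival, for whom $P_j$ becomes $x_j-\tilde x_j$. So $j$ was active on both sides of the event, and $a_j-\tilde a_j$ did not change. Thus $\Delta_j(s)>0$ and $x_j$ increased, which gives $j\in C(s)$.

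Otherwise $s$ is not the first moment of its stage. If the claim fails, then by continuity each active rival satisfies $\Delta_j<0$ or $b_j<E$ throughout a left neighborhood of $s$. The first term of $P_j$ has derivative $\Delta_j/p$, which is nonpositive wherever that term attains the maximum. The second term attains the maximum only where $\Delta_j\ge0$. There $b_j<E$, so $x_j$ is locally constant and this term is nonincreasing. Hence $P$ is nonincreasing on the neighborhood, contrary to the choice of $s$. This proves the claim.

Fix such a $j$ and put $J:=\{k\in N\setminus\{j\}\mid\Delta_k(s)>0\}$. By \eqref{clincher}, $\rho(s)+\Delta_j(s)\le w(s)$. This gives both $\rho(s)\le w(s)$ and (a).

For $k\in J$, let $q$ be the first moment with $\pi_k(q)=\pi_k(s)$. Since $\pi_k(s)>\tilde\pi_k(s)\ge\pi_k(\gamma)$, we have $q>\gamma$. By Lemma~\ref{excess}~(iii), $k\in C(q)$, so \eqref{clincher} applies at $q$. Between $q$ and $s$, the payment $\pi_k$ is constant, while $\tilde\pi_k$ and the price are nondecreasing. This proves (b).

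For the same $k$ and $q$, we have $b_k(s)=E(q)\ge b_\theta(q)\ge b_\theta(s)$. Since $j\in C(s)$, it follows that $S(s)\ge(|J|+1)\,d(s)$. Finally, $P_i\le x_i-\tilde a_i$ for every rival $i$, so the rivals hold at least $P(s)+\tilde U(s)$ in the truthful execution. Adding the remaining supply gives (c).
\end{proof}

\subsection{Proof of Theorem \ref{main} (i)}
Suppose, for a contradiction, that $g(T)>1/4$ at some moment $T$. After a moment $p$, bidder $\theta$ pays at least $p$ per unit. So for $\gamma\le p\le T$,
\[
\tilde x_\theta(T)\le\tilde a_\theta(p)+B_\theta/p,\qquad x_\theta(T)\ge x_\theta(p)=a_\theta(p)+B_\theta/p-d(p).
\]
Hence
\begin{equation}\label{room}
w(p)+d(p)>1/4\qquad(\gamma\le p\le T).
\end{equation}

For $p\le T$, let $H(p):=\max_{r\le p}g(r)\ge0$ be the record so far, and let $t(p)$ be the first moment that attains it. Call $p$ \textit{good} if
\[
4w(p)\le U(t(p)).
\]
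A good moment also satisfies $4w(p)\le U(p)$. If $H(p)=0$, then $p$ is good.

Suppose that $H(p)>0$. Since $g$ vanishes near price zero, $w(r)<H(p)$ for all $r\le p$. By Lemma~\ref{firstg}, $P(t(p))\ge\rho(t(p))\ge H(p)$. So there is a first moment $s(p)\le t(p)$ with $P\ge H(p)$. Lemma~\ref{firstP} gives
\begin{equation}\label{sandwich}
\rho(s(p))\le w(s(p))<H(p)\le\rho(t(p)),
\end{equation}
and in particular $s(p)<t(p)$.

\begin{lemma}\label{step}
Let $p\le T$ and $H(p)>0$. If all moments up to and including $s(p)$ are good, then $p$ is good and $H(p)<1/4$.
\end{lemma}
\begin{proof}
Write $H,s,t$ for $H(p),s(p),t(p)$, and take $J$ from Lemma~\ref{firstP}. Since $w(s)<H$, property~(a) shows that $J\ne\emptyset$. Put $Z:=H+\tilde U(s)$. Then $Z\le\rho(t)+\tilde U(t)=U(t)$. We show that some $\tau\in\{1/2,3/4\}$ satisfies
\begin{equation}\label{tau}
(1-\tau)H+\tau w(s)\le Z/4\qquad\text{and}\qquad \tau d(s)\le(1-Z)/4 .
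\end{equation}

Case 1: $|J|\ge2$. Since $s$ is good, $\tilde U(s)=U(s)-\rho(s)\ge4w(s)-w(s)$. Thus $Z\ge H+3w(s)$. By~(c), $3d(s)\le1-Z$. So \eqref{tau} holds with $\tau=3/4$.

Case 2: $J=\{k\}$. Take $q$ from (b). We first show that $U(q)\ge4w(s)$. This is clear if $w(s)\le0$. Otherwise $H(s)>0$, and
\[
\rho(t(s))\ge H(s)>w(s)\ge\rho(s),
\]
so $t(s)<s$. If $t(s)\ge q$, then (b) and (a) give
\[
P(t(s))\ge\rho(t(s))+\Delta_k(t(s))>w(s)+\Delta_k(s)\ge H,
\]
contrary to the choice of $s$. Hence $t(s)<q$, and $U(q)\ge U(t(s))\ge4w(s)$ because $s$ is good.

The moment $q$ is also good, so $w(q)\le U(q)/4$. Using (b) and (a) again,
\[
\tilde U(s)\ge\tilde U(q)=U(q)-\rho(q)\ge U(q)-w(q)+\Delta_k(q)\ge\tfrac34U(q)+H-w(s)\ge H+2w(s).
\]
Thus $Z\ge2H+2w(s)$. By (c), $2d(s)\le1-Z$. So \eqref{tau} holds with $\tau=1/2$.

In both cases, adding the two inequalities in \eqref{tau} gives $(1-\tau)H+\tau\bigl(w(s)+d(s)\bigr)\le1/4$. By \eqref{room}, this forces $H<1/4$.

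For $s\le r\le p$, we have $g(r)\le H$ and $b_\theta(r)\le b_\theta(s)$. Hence
\[
w(r)\le\Bigl(1-\frac sr\Bigr)H+\frac sr\,w(s),\qquad d(r)\le\frac sr\,d(s).
\]
If the price of $p$ were at least $s/\tau$, then a moment $r\le p$ with price $s/\tau$ would satisfy $w(r)+d(r)\le1/4$ by \eqref{tau}. This contradicts \eqref{room}. Therefore $s/p>\tau$. Since $w(s)<H$, we obtain
\[
w(p)\le(1-\tau)H+\tau w(s)\le Z/4\le U(t)/4,
\]
so $p$ is good.
\end{proof}

\begin{lemma}\label{allgood}
Every moment $p\le T$ is good.
\end{lemma}
\begin{proof}
Otherwise Lemma~\ref{step} yields moments $p_1,p_2,\ldots$, none of them good, with
\[
p_{n+1}\le s(p_n)<t(p_n)\le p_n .
\]
They eventually lie in one stage, and converge to a moment $p^*$ of that stage. Its price is positive, because $H(p_n)>0$ and $g$ vanishes near price zero. Taking limits in \eqref{sandwich} gives $H(p^*)\le\rho(p^*)\le w(p^*)$, which is possible only if $H(p^*)=0$. Then, for large $n$,
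\[
w(p_n)\le(1-p^*/p_n)\,H(p_n)\le H(p_n)/4\le\rho(t(p_n))/4\le U(t(p_n))/4 .
\]
So $p_n$ is good, a contradiction.
\end{proof}

Lemmas~\ref{step} and~\ref{allgood} give $H(T)<1/4$, which contradicts $g(T)>1/4$. Thus $g\le1/4$ at every moment. Moreover, $g\le0$ at prices below $\gamma'$, so the bound on utility follows from Lemma~\ref{utility}. \qed

\subsection{Proof of Theorem \ref{main} (ii)}
Since no rival arrives after $\gamma$, the excess $E$ is nonincreasing from then on. By Lemma~\ref{excess}, for $p\ge\gamma$ and every active rival $j$,
\begin{align*}
b_j(p)&=\min\bigl(b_j(\gamma),E(p)\bigr), & \pi_\theta(p)&=\bigl(B_\theta-E(p)\bigr)^+,\\
\tilde b_j(p)&\le\min\bigl(b_j(\gamma),\tilde E(p)\bigr), & \tilde\pi_\theta(p)&=\max_{\gamma\le q\le p}\bigl(B'(q)-\tilde E(q)\bigr)^+ .
\end{align*}
Put $y:=w-\rho=\sum_i(\tilde a_i-a_i)$, where the sum includes $\theta$. We have $y(\gamma)=0$, and we claim that $y\ge0$ as long as $E>0$.

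Whenever $y\le0$, equation \eqref{Ediff} gives $\tilde E\le E$ and $B'(p)-\tilde E\ge B_\theta-E$. Then $\tilde\pi_i\ge\pi_i$ for all $i\in A(p)$, so $\partial_py=\sum_{i\in A(p)}(\tilde\pi_i-\pi_i)/p^2\ge0$. Thus $y$ cannot become negative within a stage. Arrivals do not change $y$. If a rival $j$ leaves and $E$ remains positive, then $b_j<E$ just before, so $b_j=b_j(\gamma)\ge\tilde b_j$. The jump of $y$ is then $(b_j-\tilde b_j)/p\ge0$. This proves the claim.

By the claim and \eqref{Ediff}, $\tilde\pi_\theta\le\pi_\theta$ as long as $E>0$. Once $E=0$, we have $\pi_\theta=B_\theta\ge\tilde\pi_\theta$. The identity $x_\theta(p)=\pi_\theta(p)/p+\int_0^p\pi_\theta(q)q^{-2}\,{\rm d}q$ holds in both executions, so $\tilde x_\theta\le x_\theta$. Lemma~\ref{utility} completes the proof. \qed

\section{Delay in Symmetric Settings}
Without online arrival, equal budgets make the auction explicitly solvable \citep{S2025}. One might therefore hope for a simple rule that tells a bidder when to enter. The following theorem shows that there is none.

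\begin{theorem}\label{anything}
Consider generic instances in which every budget equals $1$.
\begin{itemize}
\item[(i)] For every continuous $h:[0,1]\to[0,1]$ and every $\varepsilon>0$, there are such an instance and a price $p_1>\gamma_\theta$ with
\[
\bigl|u\bigl((1-t)\gamma_\theta+tp_1\bigr)-h(t)\bigr|\le\varepsilon\qquad(0\le t<1).
\]
\item[(ii)] Fix $\varepsilon\in(0,1/2)$. Given such an instance with rational data in binary and with $u(\gamma_\theta)\le\varepsilon$, it is NP-hard to distinguish the case that $u(\gamma')\le\varepsilon$ for all $\gamma'\ge\gamma_\theta$ from the case that $u(\gamma')\ge1-\varepsilon$ for some $\gamma'>\gamma_\theta$.
\end{itemize}
\end{theorem}

In particular, Theorem~\ref{main}~(i) has no multiplicative analogue, even for equal budgets. The two theorems are consistent because $v_\theta$ is large in these instances.

The idea is that a bidder's remaining budget records the lowest excess she has seen, and her departure subtracts this record from the current excess. Rivals can therefore serve as the memory of a computation.

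\subsection{Simulation of Programs}
\begin{definition}
Let $n$ be a positive integer. A \textit{program} on $[0,n]$ is a sequence of functions
\[
f_0(z)=z,\qquad f_l=\lambda_l^+,\quad \lambda_l=\alpha_l+\sum_{k<l}\alpha_{lk}f_k\qquad(l=1,\ldots,L),
\]
with integer coefficients, whose \textit{output} $f:=f_L$ takes values in $[0,n]$. Its \textit{size} is the least integer $R$ that bounds $n$, $L$, $\sum_{l,k}|\alpha_{lk}|$, and every $|\lambda_l(z)|$ for $z\in[0,n]$.
\end{definition}

\begin{proposition}\label{simulation}
Given a program of size $R$ and a rational $\varepsilon\in(0,1)$, one can construct, in time polynomial in $R$ and $1/\varepsilon$, a generic instance with unit budgets and the following properties. There are a rival $r$ with valuation $p_1>p_0:=\gamma_\theta$ and a decreasing bijection $z:[p_0,p_1]\to[0,n]$ such that:
\begin{itemize}
\item[(a)] If $\theta$ arrives at $\gamma'\geq p_0$ before $r$ leaves, then $|u(\gamma')-f(z(\gamma'))/n|\le\varepsilon$.
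\item[(b)] If $\theta$ arrives after $r$ leaves, her utility is zero.
\item[(c)] $|z((1-t)p_0+tp_1)/n-(1-t)|\le\varepsilon$ for all $t\in[0,1]$.
\end{itemize}
\end{proposition}

\begin{proof}
We may assume that $1/\varepsilon$ is an integer. Put
\[
Q:=(4L+7)R,\qquad m:=2(Q+1)/\varepsilon,\qquad \beta:=Q+mn+1 .
\]
We first build an instance with ties and with common budget $\beta$. It depends on an integer $M\ge\max(2,n/\varepsilon)$ that is fixed in Step~4. Lemma~\ref{excess} is used throughout.

\medskip\noindent\textit{Step 1: Reading the arrival price.}
There are $M+1$ initial rivals. Let $\mu:=(1+1/M)^{M-1}<3$. One of them leaves at $p_a:=M\beta-\mu$, before anything has been sold. The other $M$, which we call \textit{tokens}, then have remaining budget $E=\mu$. They clinch together with $pS=(M-1)E$, so $E(p)=\mu(p_a/p)^{M-1}$. At $p_b:=p_a(1+1/M)$, each token has remaining budget $1$, and rival $r$ arrives.

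Now $E=\beta+1$ and $S=(M-1)/p_b$. Thus $E$ reaches $\beta$ at $p_0:=p_bM/(M-1)$. From then on $r$ clinches alone, with $pS=M$, until $\theta$ arrives. Set
\[
\gamma_\theta:=p_0,\qquad v_r=p_1:=p_0(1+n/M),\qquad v_\theta:=2p_1 .
\]
Rival $r$ pays at most $M\ln(p_1/p_0)\le n$, so $b_r\ge\beta-n>n$. If $\theta$ is still absent when $r$ leaves, then $E$ drops to zero and the good is sold out. This gives (b).

Otherwise $\theta$ arrives at some $\gamma'\in[p_0,p_1]$, where $E$ rises to $\beta+b_r$ and $S=M/\gamma'$. Until price $p_1$, the excess falls by
\[
z=z(\gamma'):=M(p_1-\gamma')/\gamma'\in[0,n].
\]
It stays above $\beta$, so nobody buys. When $r$ leaves, $E$ becomes $\beta-z$. For $\gamma'=(1-t)p_0+tp_1$, we have $z=n(1-t)p_0/\gamma'$. Since $1-n/M\le p_0/\gamma'\le1$, this gives (c).

\medskip\noindent\textit{Step 2: Rounds.}
After $r$ leaves, we schedule \textit{rounds} $j=1,2,\ldots$, all at price $p_1$. In round $j$, first $k_j$ new rivals arrive. Next, for each earlier round $i$, exactly $e_{ji}$ of the rivals who arrived in round $i$ leave. Finally, $\ell_j$ tokens leave. Let $D_j$ be the value of $\beta-E$ at the end of round $j$, and let $D_0:=z$.

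We shall keep $0\le D_j\le\beta-1$ and $k_j>\sum_ie_{ji}$. Then, once the new rivals have arrived, $E$ stays above $\beta$ until the tokens begin to leave, and afterwards decreases to $\beta-D_j\ge1$. So every token keeps remaining budget $1$. A rival from round $i$ who leaves in round $j$ has paid $\max(D_i,\ldots,D_{j-1})$. Hence
\begin{equation}\label{round}
D_j=D_{j-1}+c_j-\sum_{1\le i<j}e_{ji}\max(D_i,\ldots,D_{j-1}),\qquad c_j:=\ell_j-\beta\Bigl(k_j-\sum_ie_{ji}\Bigr).
\end{equation}
Any integers $c_j$ and any nonnegative integers $e_{ji}$ can be realized. Indeed, take $k_j:=1+|c_j|+\sum_{j',i}e_{j'i}$ and solve for $\ell_j$, which is then nonnegative. This choice also provides enough rivals for all later departures.

For $j\ge2$, one additional departure from round $j-1$ cancels the term $D_{j-1}$ in \eqref{round}. Therefore we can make $D_j$ equal to any integer minus any nonnegative integer combination of the payments $\max(D_i,\ldots,D_{j-1})$.

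\medskip\noindent\textit{Step 3: Running the program.}
Define offsets $o_i:=2R(2L+4-i)$ for $1\le i\le2L+2$. The first two rounds produce the values
\[
D_1=o_1+f_0,\qquad D_2=o_2-f_0 .
\]
Then, for $l=1,\ldots,L$ in turn, four rounds produce the values
\begin{equation}\label{gate}
R+\lambda_l,\qquad R,\qquad o_{2l+1}-f_l,\qquad o_{2l+2}+f_l .
\end{equation}

We check that Step~2 permits this. The value $D_1$ is obtained with $c_1=o_1$, and $D_2=o_1+o_2-D_1$. A value with offset $o_i$ lies in $[o_i-R,o_i+R]$. These intervals descend, meet only at endpoints, and lie above $2R$. The first two values in \eqref{gate} lie in $[0,2R]$. So no later value in this list exceeds a value $o_i\pm f_k$, and the rivals of that round keep it as their payment.

Thus both signs of each earlier $f_k$ are available, which lets us produce $R+\lambda_l$. The constant $R$ is immediate. After these two rounds, the rivals of the first of them have paid $\max(R+\lambda_l,R)=R+f_l$. Subtracting this payment from a constant gives the third value in \eqref{gate}. Subtracting the third value from a constant gives the fourth.

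All values so far are at most $o_1+R=Q$. A last round uses $m$ copies of the payment $o_{2L+1}-f_L$ to produce $Q+mf(z)\le\beta-1$. This is the largest of all the $D_j$. Since $\theta$ is active in every round, she has now paid exactly $Q+mf(z)$, all at price $p_1$.

\medskip\noindent\textit{Step 4: Completing the instance.}
The numbers $\ell_j$ do not depend on $M$, so we can fix $M:=\max(2,n/\varepsilon,\sum_j\ell_j)$. After the last round, $\lceil2p_1/\beta\rceil$ further rivals arrive at price $p_1$. All rivals who have not been scheduled to leave receive distinct valuations above $2p_1$. These arrivals raise $E$ by at least $2p_1$, and it falls by at most $p_1$ before $\theta$ leaves. So $\theta$ buys nothing more. As $v_\theta=2p_1$, her utility equals her payment, and
\[
\Bigl|\frac{Q+mf(z)}{\beta}-\frac{f(z)}n\Bigr|\le\frac{Q+1}\beta\le\frac\varepsilon2 .
\]

Let $\ell$ be the number of events at price $p_1$ after $r$ leaves. Spread them evenly over $(p_1,p_1+\eta]$, where $\eta:=2^{-\ell-3}\varepsilon$. Bidder $\theta$ still buys nothing after them, and by Lemma~\ref{ties} her payment changes by at most $2^\ell\eta$. Each unit of money now earns her a utility between $1-2\eta/p_1$ and $1$, and she pays at most $\beta\le p_1$. So her utility changes by at most $(2^\ell+2)\eta<\varepsilon/2$.

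Finally, divide all budgets and prices by $\beta$. This preserves allocations and divides utilities by $\beta$, which gives (a). Since $p_1\le6M\beta$, the number of bidders is polynomial in $R$ and $1/\varepsilon$. All prices are rationals of polynomial bit length.
\end{proof}

\subsection{Proof of Theorem \ref{anything}}
(i) Let $f$ be the piecewise linear function on $[0,n]$ that interpolates the values $\lfloor nh(1-k/n)\rfloor$ at $k=0,\ldots,n$. It is an integer plus an integer combination of the functions $(z-k)^+$, and it takes values in $[0,n]$. So it is the output of a program. By uniform continuity, $|f(z)/n-h(1-z/n)|\le\varepsilon/2$ on $[0,n]$ when $n$ is large. Apply Proposition~\ref{simulation} with a sufficiently small error parameter, and combine (a) and (c).

\medskip
(ii) We reduce from satisfiability. Take a CNF formula in variables $y_1,\ldots,y_k$. By adding a variable, we may assume that $\neg y_1$ is one of its clauses. Let $n=4$ and
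\[
\Phi(z):=4-4(1-z)^+-4(z-3)^+ .
\]
This function maps $[0,4]$ into itself, and maps each of $(0,1]$ and $[3,4)$ onto $(0,4]$. Put $z_1:=z$ and $z_{i+1}:=\Phi(z_i)$. Give the literal $y_i$ the weight $(z_i-2)^+$ and the literal $\neg y_i$ the weight $(2-z_i)^+$. Let $W_c$ be the total weight of the literals in clause $c$, and define
\[
f(z):=\Bigl(4-4\sum_c(1-W_c)^+\Bigr)^+ .
\]
This is the output of a program of polynomial size. The clause $\neg y_1$ ensures that $f(4)=0$.

If $f(z)>0$, then every clause has a literal of positive weight. Setting $y_i$ true exactly when $z_i>2$ then satisfies the formula. Conversely, take a satisfying assignment. Choosing $z_k,z_{k-1},\ldots,z_1$ in this order, we can place $z_i$ in $[3,4)$ for true variables and in $(0,1]$ for false ones. Every clause then has $W_c\ge1$, so $f(z_1)=4$.

Apply Proposition~\ref{simulation} with a rational error parameter at most $\varepsilon$. Since $z(\gamma_\theta)=4$, we have $u(\gamma_\theta)\le\varepsilon$. If the formula is unsatisfiable, every arrival gives utility at most $\varepsilon$. If it is satisfiable, some later arrival gives at least $1-\varepsilon$. \qed

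\begin{remark}\label{budget}
Budget monotonicity also fails under online arrival, even with equal true budgets. Take the instance with ties and common budget $\beta$ from the proof of Proposition~\ref{simulation}, with $f(z)=z$. Move the true arrival of $\theta$ to just before the departure of $r$. If she arrives on time but reports the budget $\beta-\zeta$, where $0\le\zeta\le n$, then $D_0=\zeta$. The excess eventually falls to $\beta-Q-m\zeta$, so her payment and her utility are both $Q+(m-1)\zeta$. Understating her budget is therefore strictly profitable. Lemma~\ref{ties} again removes the ties.
\end{remark}

\section{Conclusion}
We asked whether a bidder should enter the adaptive clinching auction as early as she can. The last bidder to arrive should. Any other bidder may gain by waiting, by up to a quarter of her value for the whole good but never more. With equal budgets, the effect of waiting can take any continuous shape, and deciding whether to wait is NP-hard.

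Two questions remain. Our tight example uses unequal budgets, and we have not determined the best constant when budgets are equal. Also, Theorem~\ref{main} concerns a single deviating bidder. Since one delay can already destroy most of the revenue and liquid welfare, it would be useful to know what can be guaranteed when all bidders choose their arrival prices strategically.

\appendix
\section{Omitted Proofs}
\subsection{Proof of Lemma \ref{excess}}
A purchase at the current price lowers $\sum_{i\in A}b_i$ and $pS$ by the same amount, so it leaves $E$ unchanged. This gives the formulas in (i). For an active bidder $i$,
\[
E-b_i=\sum_{j\in A\setminus\{i\}}b_j-pS .
\]
Hence $i\in C$ exactly when $b_i=E$, and rule~3 replaces $b_i$ by $\min(b_i,E)$, where $E$ is the excess after the departure.

We verify (ii) and the bounds $E\ge0$, $S\ge0$ by induction over stages and events. They hold at the start. Within a stage, $b_i$ is constant while $b_i<E$. Once $b_i=E$, both fall at rate $S$, so $i$ stays in $C$. While $C\ne\emptyset$, we have $pS\le|A|E$, so $E$ cannot cross zero. An arrival of $i$ leaves $E\ge B_i$, and a departure of $i$ leaves the excess $E-b_i\ge0$. Finally, whenever $i$ buys, $pS$ becomes or remains the sum of the other active budgets, so $S\ge0$.

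For (iii), suppose that $i\notin C(p)$. If $p$ immediately follows an event, then $i$ bought nothing at that event. Otherwise, by continuity, she bought nothing in a left neighborhood of $p$. In either case the level was reached before $p$. \qed

\subsection{Proof of Lemma \ref{utility}}
Purchases at the current price do not change $px_i-\pi_i$. This function therefore has no jumps and has derivative $x_i$, which proves the identity.

The execution before $\theta$ leaves does not depend on her bid, and she buys nothing at her own departure. So her bid only determines where a fixed sequence of purchases is cut off. Purchases at prices below $v_\theta$ raise her utility, and purchases at prices above $v_\theta$ lower it. Thus bidding $v_\theta$ is optimal, and the identity at $p=v_\theta$ gives her utility. \qed

\subsection{Proof of Lemma \ref{ties}}
Consider the vector $(E,(b_i)_i)$ in the maximum norm. By Lemma~\ref{excess}, an arrival adds a constant to $E$. The departure of $j$ replaces $E$ by $E-b_j$, and each remaining active budget $b_i$ by $\min(b_i,E-b_j)$. Both maps are $2$-Lipschitz and do not depend on the price. Between events, the vector moves at speed at most $1$ as the price rises. Spreading the events therefore adds movements of total length at most $\eta$, and the events magnify each of them by a factor of at most $2^\ell$. \qed

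\end{document}
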